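\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{innerassume}{Assumption}
\newenvironment{assume}[1]{\renewcommand{\theinnerassume}{#1}\begin{innerassume}}{\end{innerassume}}

\newcommand{\trans}{^{\intercal}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\Bsc}{\mathcal{B}}
\newcommand{\Isc}{\mathcal{I}}
\newcommand{\Fsc}{\mathcal{F}}
\newcommand{\bhd}{\widehat\beta_{\mathsf{HD}}}
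\newcommand{\bml}{\widehat\beta_{\mathsf{ML}}}
\DeclareMathOperator{\expit}{expit}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Debiased\\ Estimators in the Logistic Partially Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give short, elementary proofs of the two asymptotic normality theorems of Liu, Zhang and Zhou for the log odds ratio in a logistic partially linear model. The target parameter enters their score only through an exponential factor, so the estimating equation can be solved by dividing by a secant slope. With machine learning (ML) nuisance estimators, the limit of this slope is bounded below on the whole parameter set. Identification, consistency and the linear expansion then follow together, without covering numbers or any general theorem on $Z$-estimators. We obtain the ML theorem in full, under weaker hypotheses. With high dimensional (HD) nuisance models, one algebraic identity replaces twelve error terms. The original HD proof uses a bound on the fitted linear predictor and a central limit theorem for the limiting score, neither of which appears in its list of assumptions. We use the same two facts, and show by example that the HD statement is false if either is omitted.
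\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies $\D_i=(Y_i,A_i,\X_i)$ of a binary response $Y$, a real exposure $A$ and covariates $\X\in\mathbb{R}^p$, related by
\begin{equation}
\Pbb(Y=1\mid A,\X)=\expit\{\beta_0A+r_0(\X)\},\qquad \expit(z)=e^z/(1+e^z).
\label{model}
\end{equation}
The problem is to infer the log odds ratio $\beta_0$ at the rate $n^{-1/2}$ when the unknown function $r_0$ can only be estimated more slowly.

\citet{tan2019} found a score for $\beta_0$ that is unbiased as soon as one of $r_0$ and $m_0(\x)=\E(A\mid Y=0,\X=\x)$ is correctly specified. \citet{lzz}, hereafter LZZ, combined it with sparse HD nuisance models (their Theorem 1) and with cross-fitted ML estimators (their Theorem 2). Their proof of Theorem 1 splits the estimation error into twelve terms and then applies Theorem 5.21 of \citet{vdv}. Their proof of Theorem 2 alters the conditions of the theorem of \citet{dml} for nonlinear scores, explains how the proof of that theorem should be adapted, and verifies the altered conditions. These include a covering number bound and a bound on second Gateaux derivatives.

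We prove both theorems directly. In the ML setting, the key point is that the secant slope of the population score is a weighted covariance between $A$ and an increasing function of $A$ (Proposition \ref{prop:pop}). It is therefore bounded away from zero on the whole parameter set, and we may divide by it without first proving consistency (Proposition \ref{prop:solve}). In both settings, the nuisance error then has to be examined only at the single value $\beta=\beta_0$. This takes one identity in the HD case, and a mean and a variance in the ML case. The only limit theorem we quote is that of Lindeberg and Feller.

The closest short argument we know is the expository proof of \citet{syrgkanis} for general orthogonal scores. It takes consistency as a hypothesis, and uses a uniform law of large numbers and a second order expansion in the nuisance functions. \citet{dukes} review doubly robust $Z$-estimators assuming a unique population root, and rely on Theorem 5.31 of \citet{vdv}. Recently, \citet{zhou} adapted the assumptions of LZZ to a Poisson model, again proceeding by verification of general conditions. In the HD setting, \citet{ghosh} analyze a related calibrated estimator.

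Several of our ingredients are known. The product form of the score is in \citet{tan2019}, and for binary $A$ it goes back to \citet{tt2013}. The bias formula in Proposition \ref{prop:pop}(a) also comes from \citet{tan2019}; see \citet{dukes} and \citet{bonvini}. Conditioning on the training folds is the standard cross-fitting argument \citep{dml}, and we bound the linear HD terms by H\"older's inequality as LZZ do. What we add is the global slope bound, an instance of Chebyshev's covariance inequality that we have not seen applied to this score, together with the resulting short proofs and the results of Appendix \ref{app:extra}.

Section \ref{sec:score} treats the score and Section \ref{sec:method} recalls the estimators. Section \ref{sec:thm} solves the estimating equation and states the theorems, which are proved in Appendices \ref{app:hd} and \ref{app:ml}. Appendix \ref{app:extra} concerns the hypotheses of the HD theorem and is not used in either proof.

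\section{Neyman orthogonal score and its slope}\label{sec:score}

We omit the argument $\X$ from nuisance functions. For $\eta=(r,m,\psi)$, the score is
\[
h(\D;\beta,\eta)=\psi\{Ye^{-\beta A}-(1-Y)e^{r}\}(A-m).
\]
Put $Z=AY$ and $k_t(z)=\int_0^ze^{-t\xi}\,d\xi$. Checking $Y=0$ and $Y=1$ separately gives
\begin{equation}
h(\D;\beta_0+t,\eta)=e^{-tZ}h(\D;\beta_0,\eta)=\{1-t\,k_t(Z)\}\,h(\D;\beta_0,\eta).
\label{eq:factor}
\end{equation}
Write $\pi=\expit(r)$ and $\pi_0=\expit(r_0)$. For the weight $\psi=1-\pi$, the same check gives
\begin{equation}
h(\D;\beta_0,\eta)=e^{-\beta_0Z}(Y-\pi)(A-m).
\label{eq:product}
\end{equation}
Let $\eta_0=(r_0,m_0,1-\pi_0)$, and let $\bar\eta=(\bar r,\bar m,\bar\psi)$ be the limit of the nuisance estimators, specified in Section \ref{sec:method}. Define
\[
H=h(\D;\beta_0,\bar\eta),\qquad J(t)=\E\{k_t(Z)H\},\qquad I=J(0)=\E\{\bar\psi Ye^{-\beta_0A}A(A-\bar m)\}.
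\]
By \eqref{eq:factor}, $-J(t)$ is the slope of the secant of $\beta\mapsto\E h(\D;\beta,\bar\eta)$ between $\beta_0$ and $\beta_0+t$.

\begin{prop}\label{prop:pop}
Assume \eqref{model} and $|A|\le a$.
\begin{enumerate}
\item[(a)] If $h(\D;\beta_0,\eta)$ is integrable, its mean is $\E\{(1-Y)\psi(e^{r_0}-e^r)(m_0-m)\}$. When $\psi=1-\pi$, this equals $\E\{e^{-\beta_0Z}(\pi-\pi_0)(m-m_0)\}$.
\item[(b)] If $\bar\eta=\eta_0$, then $J(t)\ge e^{-a|t|}I\ge0$ for every $t\in\mathbb{R}$.
\end{enumerate}
\end{prop}

\begin{proof}
The model and the definition of $m_0$ say that
\begin{equation}
\E(Ye^{-\beta_0A}\mid A,\X)=e^{r_0}\E(1-Y\mid A,\X),\qquad \E\{(1-Y)(A-m_0)\mid\X\}=0.
\label{eq:two}
\end{equation}
For (a), use these to replace first $Ye^{-\beta_0A}$ by $(1-Y)e^{r_0}$ and then $A$ by $m_0$. If $\psi=1-\pi$, then $\psi(e^{r_0}-e^r)=(1+e^{r_0})(\pi_0-\pi)$, and by \eqref{eq:two} the variables $(1-Y)(1+e^{r_0})$ and $e^{-\beta_0Z}$ have the same mean given $(A,\X)$.

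For (b), use $k_t(Z)=Yk_t(A)$, $(1-\pi_0)e^{r_0}=\pi_0$ and \eqref{eq:two} to get
\[
J(t)=\E\big[(1-Y)\pi_0(A-m_0)\{k_t(A)-k_t(m_0)\}\big].
\]
In particular $I=\E\{(1-Y)\pi_0(A-m_0)^2\}$. The claim follows because $A$ and $m_0$ lie in $[-a,a]$, where $k_t'\ge e^{-a|t|}$.
\end{proof}

\section{Method}\label{sec:method}

We recall the two estimators of LZZ. Throughout, $\Pn$ denotes the average over $i=1,\ldots,n$, and the index $i$ is dropped where no confusion can arise.

\subsection{High dimensional parametric estimator}

Here the first entry of $\X$ is $1$, and the working models are $r=\X\trans\bgamma$ and $m=g(\X\trans\balpha)$ for a smooth monotone link $g$. Given an initial estimator $\widetilde\bgamma$, set $\widehat\psi=\expit(-\X\trans\widetilde\bgamma)$. The estimator $\widehat\balpha$ minimizes $\|\balpha\|_1$ subject to
\begin{equation}
\big\|\Pn(1-Y)\widehat\psi e^{\X\trans\widetilde\bgamma}\{A-g(\X\trans\balpha)\}\X\big\|_\infty\le\lambda_\alpha.
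\label{eq:alpha}
\end{equation}
With $\widehat m=g(\X\trans\widehat\balpha)$, the pair $(\bhd,\widehat\bgamma)$ then minimizes $\|\bgamma\|_1$ subject to
\begin{equation}
\begin{split}
\big\|\Pn\widehat\psi\{Ye^{-\beta A}-(1-Y)e^{\X\trans\bgamma}\}g'(\X\trans\widehat\balpha)\X\big\|_\infty&\le\lambda_\gamma,\\
\Pn\widehat\psi\{Ye^{-\beta A}-(1-Y)e^{\X\trans\bgamma}\}(A-\widehat m)&=0.
\end{split}
\label{eq:gamma}
\end{equation}
The nonrandom limits of $\widetilde\bgamma,\widehat\bgamma,\widehat\balpha$ are denoted by $\bgamma^*,\bar\bgamma,\bar\balpha$. Thus $\bar r=\X\trans\bar\bgamma$, $\bar m=g(\X\trans\bar\balpha)$ and $\bar\psi=\expit(-\X\trans\bgamma^*)$. We write $\widehat H_i=h(\D_i;\beta_0,\widehat\eta)$, where $\widehat\eta=(\X\trans\widehat\bgamma,\widehat m,\widehat\psi)$.

\subsection{Machine learning estimator}

Split the sample at random into $K=O(1)$ folds $\Isc_1,\ldots,\Isc_K$ of equal size. From the data outside $\Isc_k$, construct estimators $\widehat r_k$ and $\widehat m_k$ by any method, for example the full model refitting of LZZ. Put $\widehat\pi_k=\expit(\widehat r_k)$ and $\widehat\eta_k=(\widehat r_k,\widehat m_k,1-\widehat\pi_k)$. The estimator $\bml$ is a solution, in the parameter set $\Bsc$, of
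\begin{equation}
n^{-1}\sum_{k=1}^K\sum_{i\in\Isc_k}h(\D_i;\beta,\widehat\eta_k)=0.
\label{eq:ml}
\end{equation}
In this setting $\bar\eta=\eta_0$, and we write $\widehat H_i=h(\D_i;\beta_0,\widehat\eta_k)$ for $i\in\Isc_k$.

\section{Asymptotic analysis}\label{sec:thm}

The law of $\D$ may change with $n$. Constants $C$ do not depend on $n$, and $\Theta(1)$ means bounded away from $0$ and $\infty$ in absolute value. The labelled assumptions below are those of LZZ.

\begin{assume}{REG}
The exposure satisfies $|A|\le a$ for a constant $a$. The set $\Bsc$ is compact, is bounded uniformly in $n$, and contains $(\beta_0-\delta_n,\beta_0+\delta_n)$ for some $\delta_n\ge C^{-1}n^{-1/2}\log n$. Moreover $I=\Theta(1)$ and $\E H^2=\Theta(1)$.
\end{assume}

Let $\sigma^2=I^{-2}\E H^2$. By \eqref{eq:factor}, each of the two estimators has the form $\beta_0+\widehat t$, where $\widehat t$ is a zero of
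\[
S_n(t)=\Pn\widehat H-t\,\Pn\{k_t(Z)\widehat H\}.
\]

\begin{prop}\label{prop:solve}
Suppose that Assumption REG holds, that $\E H=0$, and that
\begin{equation}
\Pn(\widehat H-H)=\op(n^{-1/2}),\qquad \Pn Y|\widehat H-H|=\op(1).
\label{eq:need}
\end{equation}
Fix $T,c>0$. Then, uniformly in $|t|\le T$,
\begin{equation}
S_n(t)=\Pn H+\op(n^{-1/2})-t\{J(t)+\op(1)\}.
\label{eq:secant}
\end{equation}
If $S_n(\widehat t)=\op(n^{-1/2})$, and if $|\widehat t|\le T$ and $|J(\widehat t)|\ge c$ with probability tending to one, then $\widehat t=I^{-1}\Pn H+\op(n^{-1/2})$.
\end{prop}

\begin{proof}
Since $|k_t(Z)|\le CY$, replacing $\widehat H$ by $H$ in $\Pn\{k_t(Z)\widehat H\}$ costs $\op(1)$ uniformly in $|t|\le T$. Next expand $k_t(z)=\sum_{j\ge1}(-t)^{j-1}z^j/j!$. The variance of $\Pn Z^jH$ is at most $a^{2j}\E H^2/n$, so
\[
\E\sup_{|t|\le T}\big|\Pn\{k_t(Z)H\}-J(t)\big|\le\sum_{j\ge1}\frac{T^{j-1}a^j}{j!}\Big(\frac{\E H^2}{n}\Big)^{1/2}\longrightarrow0.
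\]
This proves \eqref{eq:secant}. Now put $t=\widehat t$ and divide:
\[
\widehat t=\frac{\Pn H+\op(n^{-1/2})}{J(\widehat t)+\op(1)}=\Op(n^{-1/2}).
\]
As $|J(t)-I|\le C|t|$ for $|t|\le T$, the denominator is $I+\op(1)$.
\end{proof}

\subsection{High dimensional (parametric) setting}

Let $s=\max\{\|\bgamma^*\|_0,\|\bar\bgamma\|_0,\|\bar\balpha\|_0\}$ and $\lambda_n=(\log p/n)^{1/2}$. For each observation, write
\begin{gather*}
G=(1-Y)e^{\bar r},\qquad R=Ye^{-\beta_0A}-G,\qquad \dot\psi=\expit'(-\X\trans\bgamma^*),\qquad \dot g=g'(\X\trans\bar\balpha),\\
u=\X\trans(\widehat\bgamma-\bar\bgamma),\qquad v=\X\trans(\widetilde\bgamma-\bgamma^*),\qquad w=\X\trans(\widehat\balpha-\bar\balpha),\qquad d=\widehat m-\bar m.
\end{gather*}

\begin{assume}{HD1}
Either $\bar r=r_0$ and $\bgamma^*=\bar\bgamma$, or $\bar m=m_0$.
\end{assume}

\begin{assume}{HD2}
The three vectors $\Pn\bar\psi G(A-\bar m)\X$, $\Pn\dot\psi R(A-\bar m)\X$ and $\Pn\bar\psi R\dot g\X$ have maximum norm $\Op(\lambda_n)$.
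\end{assume}

\begin{assume}{HD3}
The derivative $g'$ is Lipschitz with constant $L=O(1)$.
\end{assume}

\begin{assume}{HD4}
The tuning parameters $\lambda_\alpha,\lambda_\gamma$ are of exact order $\lambda_n$, and \eqref{eq:alpha} and \eqref{eq:gamma} are feasible with probability tending to one. Also $\max_i|\widehat m(\X_i)|=\Op(1)$, and
\begin{align*}
\|\widetilde\bgamma-\bgamma^*\|_1+\|\widehat\bgamma-\bar\bgamma\|_1+\|\widehat\balpha-\bar\balpha\|_1&=\Op(s\lambda_n),\\
\Pn(1+e^{\bar r})(u^2+v^2+w^2+d^2)+(\bhd-\beta_0)^2&=\Op(s\lambda_n^2).
\end{align*}
\end{assume}

\begin{assume}{HD5}
The sparsity satisfies $s=o(n^{1/2}/\log p)$, that is, $s\lambda_n^2=o(n^{-1/2})$.
\end{assume}

In their Appendix A, LZZ take Assumption HD4 to include the bound $\max_i|u_i|=\Op(1)$. We read it in the same way, but need only the one-sided bound
\begin{equation}
\max_{i\le n}u_i^+=\Op(1),\qquad\text{where }u^+=\max(u,0).
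\label{eq:U}
\end{equation}

\begin{theorem}\label{thm:hd}
Under Assumptions REG and HD1--HD5, with HD4 understood to include \eqref{eq:U},
\[
\sqrt n\,\sigma^{-1}(\bhd-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n(\sigma I)^{-1}h(\D_i;\beta_0,\bar\eta)+\op(1).
\]
This converges weakly to ${\rm N}(0,1)$ when the law of $H$ is fixed. When that law changes with $n$, it does so if and only if
\begin{equation}
\E\big[H^2\,1\{|H|>\epsilon\sqrt n\}\big]\to0\quad\text{for every }\epsilon>0.
\label{eq:lind}
\end{equation}
\end{theorem}

\begin{remark}
Neither \eqref{eq:U} nor \eqref{eq:lind} is displayed among the assumptions of LZZ, but their proof uses both. The second enters through Theorem 5.21 of \citet{vdv}, which concerns a fixed law. Appendix \ref{app:extra} shows that the theorem is false if either is omitted. Condition \eqref{eq:U} is automatic if $\max_i\|\X_i\|_\infty=\Op\{(\log p)^{1/2}\}$, because then $\max_i|u_i|=\Op(s\log p/\sqrt n)=\op(1)$. This covers bounded covariates, and uniformly sub-Gaussian covariates with $p\ge n$. For the identity link, Appendix \ref{app:extra} also shows that \eqref{eq:U} can be dropped whatever the covariates are.
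\end{remark}

\subsection{Machine learning (nonparametric) setting}

Let $\|\cdot\|_{P,2}$ be the $L^2$ norm under the law of $\X$.

\begin{assume}{ML1}
For each $k$, the errors $\widehat r_k-r_0$ and $\widehat m_k-m_0$ are $\op(1)$ in the supremum norm and $\op(n^{-1/4})$ in $\|\cdot\|_{P,2}$.
\end{assume}

Since $\expit$ is Lipschitz, this implies that $\rho_k=\|\widehat\pi_k-\pi_0\|_{P,2}$ and $\mu_k=\|\widehat m_k-m_0\|_{P,2}$ satisfy
\begin{equation}
\rho_k+\mu_k=\op(1),\qquad \rho_k\mu_k=\op(n^{-1/2}),\qquad k=1,\ldots,K.
\label{eq:rates}
\end{equation}

\begin{theorem}\label{thm:ml}
Under Assumptions REG and ML1, or merely REG and \eqref{eq:rates}, equation \eqref{eq:ml} has a solution in $\Bsc$ with probability tending to one. Every estimator $\bml\in\Bsc$ that solves \eqref{eq:ml}, exactly or up to $\op(n^{-1/2})$, satisfies
\[
\sqrt n\,\sigma^{-1}(\bml-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n(\sigma I)^{-1}h(\D_i;\beta_0,\eta_0)+\op(1),
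\]
and this converges weakly to ${\rm N}(0,1)$.
\end{theorem}

\begin{remark}
Uniform consistency of the nuisance estimators is thus unnecessary, and either one may converge more slowly than $n^{-1/4}$. The proof of LZZ also requires identification on all of $\Bsc$, which they attribute to Assumption REG. That assumption mentions only the slope at $\beta_0$; Proposition \ref{prop:pop}(b) supplies the step from there to all of $\Bsc$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bonvini et~al.(2024)]{bonvini}
Bonvini, M., Kennedy, E.~H., Dukes, O., and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21, C1--C68.

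\bibitem[Dukes et~al.(2021)]{dukes}
Dukes, O., Vansteelandt, S., and Whitney, D. (2021). On doubly robust inference for double machine learning. arXiv:2107.06124.

\bibitem[Ghosh and Tan(2020)]{ghosh}
Ghosh, S. and Tan, Z. (2020). Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data. arXiv:2009.12033.

\bibitem[Liu et~al.(2020)]{lzz}
Liu, M., Zhang, Y., and Zhou, D. (2020). Double/debiased machine learning for logistic partially linear model. arXiv:2009.14461. All references are to the version of September 2020.

\bibitem[Syrgkanis(2017)]{syrgkanis}
Syrgkanis, V. (2017). A proof of orthogonal double machine learning with $Z$-estimators. arXiv:1704.03754.

\bibitem[Tan(2019)]{tan2019}
Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. arXiv:1901.09138.

\bibitem[Tan(2020)]{tan2020}
Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. \emph{Biometrika}, 107, 137--158.

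\bibitem[Tchetgen~Tchetgen(2013)]{tt2013}
Tchetgen Tchetgen, E.~J. (2013). On a closed-form doubly robust estimator of the adjusted odds ratio for a binary exposure. \emph{American Journal of Epidemiology}, 177, 1314--1316.

\bibitem[van~der Vaart(2000)]{vdv}
van der Vaart, A.~W. (2000). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Zhou et~al.(2026)]{zhou}
Zhou, N., Shepherd, B.~E., and Xiang, Q. (2026). Debiased machine learning for count data: a partially linear Poisson model based on neural networks. arXiv:2610.07500.

\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix}

We use the Lindeberg--Feller theorem in the following form. For each $n$, let $H_1,\ldots,H_n$ be independent copies of a centered variable $H$ with $\E H^2=\Theta(1)$. Then $(n\E H^2)^{-1/2}\sum_iH_i$ converges weakly to ${\rm N}(0,1)$ if and only if \eqref{eq:lind} holds. Condition \eqref{eq:lind} holds when $H$ has a fixed law or is bounded uniformly in $n$.

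\section{Proof of Theorem \ref{thm:hd}}\label{app:hd}

\begin{proof}
We check \eqref{eq:need}. We have $H=\bar\psi R(A-\bar m)$ and $\widehat H=(\bar\psi R-\ell+q)(A-\widehat m)$, where
\[
\ell=\bar\psi Gu+\dot\psi Rv,\qquad q=(\widehat\psi-\bar\psi+\dot\psi v)R-(\widehat\psi-\bar\psi)Gu-b,\qquad b=\widehat\psi G(e^u-1-u).
\]
Indeed, $\bar\psi R-\ell+q=\widehat\psi(R-Gu)-b=\widehat\psi(Ye^{-\beta_0A}-Ge^u)$. Hence
\begin{equation}
\widehat H-H=-\big\{\ell(A-\bar m)+\bar\psi R\dot gw\big\}+\big\{q(A-\widehat m)+\ell d-\bar\psi R(d-\dot gw)\big\}.
\label{eq:identity}
\end{equation}

The average of the first brace is the sum of the inner products of the three vectors in HD2 with $\widehat\bgamma-\bar\bgamma$, $\widetilde\bgamma-\bgamma^*$ and $\widehat\balpha-\bar\balpha$. By H\"older's inequality and HD4, it is $\Op(s\lambda_n^2)$.

For the second brace, Taylor's theorem and HD3 give
\[
|\widehat\psi-\bar\psi|\le|v|,\qquad|\widehat\psi-\bar\psi+\dot\psi v|\le v^2,\qquad|d-\dot gw|\le Lw^2,\qquad 0\le b\le e^{u^+}e^{\bar r}u^2.
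\]
Also $|R|+G\le C(1+e^{\bar r})$, and $M=1+\max_i|A_i-\widehat m(\X_i)|$ is $\Op(1)$. The absolute value of the second brace is therefore at most
\[
CM(1+e^{\bar r})(u^2+v^2+w^2+d^2)+Mb,
\]
whose average is $\Op(s\lambda_n^2)$ by HD4 and \eqref{eq:U}. With HD5, this gives the first half of \eqref{eq:need}. The second half follows from $Y|\widehat H-H|\le CM(|v|+|d|)$, the Cauchy--Schwarz inequality, HD4 and HD5.

Finally, $\E H=0$ by HD1 and Proposition \ref{prop:pop}(a). By HD4 and HD5, $\widehat t=\bhd-\beta_0$ is $\op(1)$, so $J(\widehat t)=I+\op(1)$. Proposition \ref{prop:solve} gives the expansion, and the Lindeberg--Feller theorem gives the statements about its limit.
\end{proof}

\section{Proof of Theorem \ref{thm:ml}}\label{app:ml}

\begin{proof}
Again we check \eqref{eq:need}. On the fold $\Isc_k$, formula \eqref{eq:product} gives
\[
\Delta:=\widehat H-H=e^{-\beta_0Z}\{(Y-\widehat\pi_k)(m_0-\widehat m_k)+(\pi_0-\widehat\pi_k)(A-m_0)\}.
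\]
Let $\Fsc_k$ be generated by the partition and $\widehat\eta_k$. Given $\Fsc_k$, the variables $\Delta_i$, $i\in\Isc_k$, are independent and identically distributed. Their second moment is at most $C(\rho_k+\mu_k)^2$ by the display. By Proposition \ref{prop:pop}(a) and the Cauchy--Schwarz inequality, $\E H=0$ and their mean is at most $C\rho_k\mu_k$ in absolute value. Thus $U_k=n^{-1}(\sum_{i\in\Isc_k}\Delta_i)^2+n^{-1}\sum_{i\in\Isc_k}\Delta_i^2$ satisfies
\[
\E(U_k\mid\Fsc_k)\le C\{(\rho_k+\mu_k)^2+n\rho_k^2\mu_k^2\}=\op(1).
\]
It follows that $\Pbb(U_k>\epsilon)\le\E\min\{1,\E(U_k\mid\Fsc_k)/\epsilon\}\to0$ for every $\epsilon>0$. Summing over the $K$ folds proves \eqref{eq:need}.

Let $T$ be a constant exceeding the diameter of $\Bsc$. By Proposition \ref{prop:pop}(b) and REG, there is a constant $c>0$ with $J(t)\ge e^{-aT}I\ge c$ for all $|t|\le T$. Since $\Pn H=\Op(n^{-1/2})$ and $\sqrt n\,\delta_n\to\infty$, equation \eqref{eq:secant} gives $S_n(-\delta_n/2)>0>S_n(\delta_n/2)$ with probability tending to one. A solution in $\Bsc$ then exists by continuity. Proposition \ref{prop:solve} gives the expansion of every exact or approximate solution in $\Bsc$. Its limit is ${\rm N}(0,1)$ because $|H|\le2ae^{a|\beta_0|}$.
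\end{proof}

\section{Justification of the two conditions in Theorem \ref{thm:hd}}\label{app:extra}

\subsection{The identity link does not need \eqref{eq:U}}

Appendix \ref{app:hd} uses \eqref{eq:U} only to show that $\Pn b=\Op(s\lambda_n^2)$. When $g'\equiv1$, this follows from the constraint in \eqref{eq:gamma}, by the symmetrized Bregman divergence argument familiar from \citet{tan2020}. Subtract the third vector in HD2 from the vector in that constraint, and take the inner product with $\widehat\bgamma-\bar\bgamma$. This gives
\[
\Pn\big[\{-\widehat\psi G(e^u-1)+\widehat\psi Y(e^{-\bhd A}-e^{-\beta_0A})+(\widehat\psi-\bar\psi)R\}u\big]=\Op(s\lambda_n^2).
\]
The last two terms contribute $\Op(s\lambda_n^2)$ by HD4 and the Cauchy--Schwarz inequality. Hence so does the first, and it remains to note that $0\le e^u-1-u\le u(e^u-1)$.

\subsection{For a general link, \eqref{eq:U} cannot be omitted}

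Take $p=\lceil\exp(n^{1/4})\rceil$ and $\lambda_\alpha=\lambda_\gamma=\lambda=n^{-3/8}$, so that $\lambda/\lambda_n\to1$. Let $\kappa=\log(1/\lambda)$, $g(z)=\tanh(z-2)$, $\beta_0=0$ and $\Bsc=[-1,1]$. All vectors below are padded with zeros to length $p$. Let $\X$ take the values
\[
\x_1=(1,0,0),\qquad \x_2=(1,2,0),\qquad \x_3=(1,\kappa,\kappa/\lambda),
\]
the third with probability $\lambda n^{-1/2}$ and the other two with equal probabilities. At $\x_1$ let $A\in\{-1,1\}$ have mean $g(0)$, and elsewhere let $A=0$. Set $\bar\balpha=(0,1,0)$, $\widetilde\bgamma=\bgamma^*=\bar\bgamma=(0,1,-\lambda)$ and $r_0=\bar r$. Then $r_0$ equals $0,2,0$ at the three points. Assumptions REG, HD1, HD3 and HD5 hold, and $H$ is bounded. In HD2, the first two points contribute averages of bounded centered variables and the third contributes $\Op(\kappa n^{-1/2})$, so HD2 holds too.

\emph{The two programs.} Write $\btheta$ for $\balpha$ in \eqref{eq:alpha} and for $\bgamma$ in \eqref{eq:gamma}. We apply the following argument first to \eqref{eq:alpha} and then, knowing $\widehat\balpha$, to \eqref{eq:gamma}. Grouping observations by the value of $\X$, the norm constraint becomes $\|\sum_jT_j\x_j\|_\infty\le\lambda$, that is,
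\[
|T_1+T_2+T_3|\le\lambda,\qquad|2T_2+\kappa T_3|\le\lambda,\qquad\kappa|T_3|\le\lambda^2.
\]
Here $T_2$ depends only on $z=\theta_1+2\theta_2$. It equals $-c_n\tanh(z-2)$ in \eqref{eq:alpha} and $c_n'(a_n-e^z)$ in \eqref{eq:gamma}, where $c_n,c_n'$ have positive limits in probability and $a_n=e^2+\Op(n^{-1/2})$. Define $z_\pm$ by $2T_2(z_\pm)=\lambda\mp\lambda^2$. Then $z_\pm=2+\Op(\lambda)$ and $z_+-z_-=\Op(\lambda^2)$, and every feasible point has $\theta_1+2\theta_2\ge z_-$.

We check below that $\btheta^\circ=(0,z_+/2,0)$ is feasible with probability tending to one. Any minimizer then satisfies
\[
|\theta_1|/2+\sum_{j\ge3}|\theta_j|+z_-/2\le\|\btheta\|_1\le z_+/2,
\]
so $\|\btheta-\btheta^\circ\|_1=\Op(\lambda^2)$. In particular, both $\btheta^\circ$ and the minimizer obey
\begin{equation}
\x_1\trans\btheta=\Op(\lambda^2),\qquad\x_2\trans\btheta=2+\Op(\lambda),\qquad\x_3\trans\btheta=\kappa+\Op(\kappa\lambda).
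\label{eq:fits}
\end{equation}

\emph{Feasibility and the equation for $\beta$.} The norm constraint holds at $\btheta^\circ$ with probability tending to one if $T_1=\Op(n^{-1/2})$ and $\kappa T_3=\op(\lambda^2)$. In \eqref{eq:alpha}, $T_1$ is a centered average and $T_3=\Op(\lambda n^{-1/2})$, as required. So $\widehat\balpha$ obeys \eqref{eq:fits}. In \eqref{eq:gamma} we then have $g'(\x_3\trans\widehat\balpha)=\Op(\lambda^2)$, which gives $T_3=\Op(\lambda^2n^{-1/2})$. Also $T_1=\Op(n^{-1/2})$ provided that $\beta=\Op(n^{-1/2})$.

The equation for $\beta$ in \eqref{eq:gamma} has the form
\[
\Pn\widehat H+c_+(e^{-\beta}-1)-c_-(e^{\beta}-1)=0,
\]
where $\widehat H$ is evaluated at $\bgamma$. The numbers $c_\pm$ do not depend on $\bgamma$, have positive limits in probability, and satisfy $c_++c_-=I+\op(1)$. The root is therefore unique and continuous in $\bgamma$, so the feasible values of $\bgamma$ form a closed set. For $\bgamma$ obeying \eqref{eq:fits}, the point $\x_1$ contributes $\Op(\lambda^2)$ to $\Pn(\widehat H-H)$. So does $\x_2$, where $H=0$, $\widehat m=\Op(\lambda)$ and $a_n-e^z=\Op(\lambda)$. At $\x_3$, the observations with $Y=0$ form a fraction $\{1/2+\op(1)\}\lambda n^{-1/2}$ of the sample and have $\widehat H-H=\{1/2+\op(1)\}/\lambda$, while the others contribute $\Op(\lambda n^{-1/2})$. Since $\lambda^2=o(n^{-1/2})$, the root is
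\begin{equation}
\beta=I^{-1}\{\Pn H+n^{-1/2}/4\}+\op(n^{-1/2}).
\label{eq:bias}
\end{equation}
Taking $\bgamma=\btheta^\circ$ completes the feasibility check. Taking $\bgamma=\widehat\bgamma$ shows that $\bhd$ obeys \eqref{eq:bias}.

\emph{Conclusion.} The $\ell_1$ errors of $\widehat\balpha$ and $\widehat\bgamma$ are $\Op(\lambda)$. The rest of HD4 follows from $|g|\le1$, \eqref{eq:fits}, \eqref{eq:bias} and $\kappa^2\lambda n^{-1/2}=o(\lambda^2)$. Thus REG, HD1--HD5 as displayed, and \eqref{eq:lind} all hold. Yet by \eqref{eq:bias}, $\sqrt n(\bhd-\beta_0)$ has the nonvanishing asymptotic bias $1/(4I)$.

\subsection{Condition \eqref{eq:lind} cannot be omitted}

Modify the preceding example by taking $\widetilde\bgamma=\bgamma^*=\boldsymbol{0}$ and $\bar\bgamma=\bar\balpha=(0,1,0)$. Let the third point be $\x_3=(1,\log n,0)$, with probability $n^{-2}$. At that point keep $r_0=0$, and let $A=g(\log n)\pm1$ with equal probabilities. Now $\bar m=m_0$, so HD1 holds. With probability tending to one $\x_3$ is never sampled, and the preceding calculation with $T_3=0$ verifies HD2--HD5 and \eqref{eq:U}. Assumption REG also holds, with $\x_3$ contributing $1/8+o(1)$ to $\E H^2$. That point contributes nothing to the weak limit of $\sqrt n\,\Pn H$. Hence $\sqrt n\,\sigma^{-1}(\bhd-\beta_0)$ has a normal limit with variance strictly less than one.

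\end{document}
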